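\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\mH}{\mathbb{H}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\les}{\lesssim}
\renewcommand{\Re}{\operatorname{Re}}

\title[Turnpike property of regularized control problems]{Turnpike property of linear quadratic control problems with Yosida regularized control operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

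\begin{abstract}
An admissible control operator $B$ can be approximated by the bounded operators $B_k=k(k-A)^{-1}B$. We determine the effect of this regularization on linear quadratic problems over long horizons, assuming that the original problem has finite cost and that the observation operator is bounded and coercive. The outcome depends on the generator $A$ alone.
The exponential turnpike property survives if and only if the resolvent of $A$ is bounded on the closed right half-plane outside some disc, which excludes the undamped wave equation.
Our main result is that the regularized problems have a possibly slower turnpike property for all data, and converge for all data uniformly in the horizon, if and only if $A$ satisfies the Gomilko--Shi--Feng integral condition in some region $|\lambda|\Re\lambda>\kappa$. Under this condition, for initial states in $\cD(A)$, the distance to the turnpike is $O(e^{-\gamma d}+k^{-1/2}(1+d)^{-1})$, where $d$ is the time to the nearer endpoint. The power of $d$ is optimal when $A$ has unbounded spectrum in the closed right half-plane. When the condition fails, generic optimal trajectories are unbounded with respect to the horizon.
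\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Setting and main results}

Let $\mH$ and $\mU$ be complex Hilbert spaces, both norms being written $|\cdot|$. Let $A$ generate a strongly continuous semigroup on $\mH$, let $B\in\cL(\mU,\cD(A^*)')$ be an admissible control operator (see \cite{TW09}), and let $C\in\cL(\mH)$. Throughout the paper we assume:
\begin{enumerate}[label=$\bf (H_\arabic*)$]
\item\label{H1} The triple $(A,B,C)$ satisfies the \emph{finite cost condition}: every initial state is the starting point of a solution of $x'=Ax+Bu$ with $\int_0^\infty(|Cx|^2+|u|^2)\,dt<\infty$.
\item\label{H2} $C^*C\ge\delta\,\mathrm{id}$ for some $\delta>0$.
\end{enumerate}
Both follow from the hypotheses under which Nguyen and Tr\'elat \cite{NT25} prove the exponential turnpike property for unbounded $B$.

Fix $\beta\ge1$ such that $\|e^{tA}\|=O(e^{(\beta-1)t})$. For real $k\ge2\beta$, set
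$$
R(\lambda)=(\lambda-A)^{-1},\qquad J_k=kR(k),\qquad B_k=J_kB\in\cL(\mU,\mH).
$$
We also put $J_\infty=\mathrm{id}$ and $B_\infty=B$. For $k\in[2\beta,\infty]$, $T>0$ and $x_0,z\in\mH$, consider the problem
\be\label{OCP}
\inf_{u\in L^2((0,T);\mU)}\int_0^T\big(|Cx-z|^2+|u|^2\big)\,dt,\qquad x'=Ax+B_ku,\quad x(0)=x_0 .
\ee
Its optimal triple $(x_{T,k},u_{T,k},y_{T,k})$ is the unique solution of (see \cite[Section 2]{NT25})
\be\label{OS}
x'=Ax+B_ku,\quad y'=-A^*y-C^*(Cx-z),\quad u=-B_k^*y,\qquad x(0)=x_0,\quad y(T)=0 .
\ee
The three equations in \eqref{OS} have a unique constant solution $(\bar x_k,\bar u_k,\bar y_k)$, which is the optimal triple of the stationary problem (Lemma \ref{lem-stat}). With
$$
d(t)=\min(t,T-t),\qquad I_t=(t-1,t+1)\cap(0,T),
$$
we measure the distance to the turnpike by
$$
\cE_{T,k}(t)=|x_{T,k}(t)-\bar x_k|+|J_k^*(y_{T,k}(t)-\bar y_k)|+\|u_{T,k}-\bar u_k\|_{L^2(I_t)} .
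$$

The proof in \cite{NT25} reaches $k=\infty$ as a limit of the problems \eqref{OCP} at fixed $T$. It is arranged so that $k$ and $T$ never tend to infinity together, because $(A,B_k,C)$ may violate the finite cost condition. We ask about the regime that this proof avoids: \emph{do the regularized problems have a turnpike themselves, and do they converge uniformly in the horizon?}

The answer involves neither $B$ nor $C$. For $\kappa\ge0$, let $\Omega_\kappa=\{\lambda\in\mathbb C: |\lambda|\Re\lambda>\kappa\}$. We introduce the following condition.
\begin{enumerate}[label=$\bf (R)$]
\item\label{R} There exist $\kappa,M\ge0$ such that $\Omega_\kappa$ lies in the resolvent set of $A$ and, for all $a>0$ and $b\in\mH$,
$$
\int_{\{\omega\in\mathbb R:\ a+i\omega\in\Omega_\kappa\}}\big(|R(a+i\omega)b|^2+|R(a+i\omega)^*b|^2\big)\,d\omega\le \frac Ma\,|b|^2 .
$$
\end{enumerate}
For $\kappa=0$, this is the criterion of Gomilko \cite{Go99} and Shi and Feng \cite{SF00} for the semigroup to be bounded.

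\begin{theorem}\label{thm-main}
Under \ref{H1} and \ref{H2}, the following assertions are equivalent.
\begin{enumerate}[label=\rm(\roman*)]
\item $A$ satisfies \ref{R}.
\item There is $k\in[2\beta,\infty)$ such that, for $z=0$ and every $x_0\in\mH$, $\sup_{T>0}\sup_{t\in[0,T]}|x_{T,k}(t)|<\infty$.
\item For all $x_0,z\in\mH$,
$$
\lim_{k\to\infty}\ \sup_{T>0}\ \sup_{t\in[0,T]}\Big(|x_{T,k}(t)-x_{T,\infty}(t)|+\|u_{T,k}-u_{T,\infty}\|_{L^2(I_t)}\Big)=0 .
$$
\item For all $x_0,z\in\mH$, there is a bounded function $r$, tending to $0$ at infinity, such that $\cE_{T,k}(t)\le r(d(t))$ for all $k\in[2\beta,\infty)$, $T>0$ and $t\in[0,T]$.
\end{enumerate}
If they hold, there are $c,\gamma>0$ such that, for all such $k,T,t$ and all $x_0\in\cD(A)$, $z\in\mH$,
\be\label{main-est}
\cE_{T,k}(t)\le c\,\big(|x_0|+|Ax_0|+|z|\big)\Big(e^{-\gamma d(t)}+\frac1{\sqrt k\,(1+d(t))}\Big).
\ee
If they fail, then for $z=0$ and all $x_0$ in a dense $G_\delta$ subset of $\mH$, the supremum in {\rm(ii)} is infinite for every integer $k\ge2\beta$.
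\end{theorem}

In particular, boundedness of the optimal states for a single $k$ forces a turnpike estimate that is uniform in $k$. The next result tells when the algebraic term in \eqref{main-est} is absent, and when the finite cost condition is inherited.

\begin{theorem}\label{thm-cost}
Under \ref{H1} and \ref{H2}, the following assertions are equivalent.
\begin{enumerate}[label=\rm(\alph*)]
\item $(A,B_k,C)$ satisfies the finite cost condition for some $k\in[2\beta,\infty)$.
\item For some $\kappa>0$, $R(\lambda)$ exists and is bounded on $\{\Re\lambda\ge0,\ |\lambda|\ge\kappa\}$.
\item There are $c,\gamma>0$ such that, for all $k\in[2\beta,\infty)$, $T>0$, $t\in[0,T]$ and $x_0,z\in\mH$,
$$
\cE_{T,k}(t)+|y_{T,k}(t)-\bar y_k|\le c\,(|x_0|+|z|)\,e^{-\gamma d(t)} .
$$
\end{enumerate}
\end{theorem}

When \ref{R} fails, the lack of uniform convergence is due to rough initial states only.

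\begin{theorem}\label{thm-smooth}
Assume \ref{H1} and \ref{H2} only. There is $c>0$ such that, for all $k\in[2\beta,\infty)$, $T>0$, $t\in[0,T]$, $x_0\in\cD(A)$ and $z\in\mH$,
$$
\|x_{T,k}-x_{T,\infty}\|_{L^2(I_t)}+\|u_{T,k}-u_{T,\infty}\|_{L^2(I_t)}+\frac{|x_{T,k}(t)-x_{T,\infty}(t)|}{\log k}\le \frac{c}{\sqrt k}\big(|x_0|+|Ax_0|+|z|\big).
$$
\end{theorem}

\begin{proposition}\label{pro-sharp}
Assume \ref{H1}, \ref{H2} and \ref{R}, and suppose that the part of the spectrum of $A$ in $\{\Re\lambda\ge0\}$ is unbounded. Fix $k\in[2\beta,\infty)$ and $z=0$. There are $c>0$ and $t_n\to\infty$ such that
$$
\sup_{|x_0|+|Ax_0|\le1}|x_{T,k}(t_n)|\ge c/t_n\qquad\forall\, T\ge t_n .
$$
\end{proposition}

Thus the power of $d(t)$ in \eqref{main-est} is optimal for all these systems. The order $k^{-1/2}$ of the $L^2$ terms in Theorem \ref{thm-smooth} is attained by the transport equation (Remark \ref{rem-transport}). We do not claim that the logarithm there, or the power of $k$ in \eqref{main-est}, is optimal.

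\begin{remark}\label{rem-normal}
Bounded semigroups satisfy \ref{R} by Plancherel's theorem. Analytic semigroups satisfy (b). If $A$ is similar to a normal operator, then \ref{R} holds if and only if $|\lambda|\Re\lambda$ is bounded above on the spectrum. Indeed, for $\lambda\in\Omega_{4\kappa}$, the disc of center $\lambda$ and radius $\frac12\Re\lambda$ lies in $\Omega_\kappa$. So if the spectrum avoids $\Omega_\kappa$, the spectral theorem gives the integral bound on $\Omega_{4\kappa}$.
\end{remark}

\begin{remark}
All three regimes occur for the equation
$$
v_{tt}-\Delta v=\alpha v_t+i\nu v
$$
in a smooth bounded domain, with Dirichlet control on the whole boundary, $\mH=L^2\times H^{-1}$, $C=\mathrm{id}$, and $\alpha,\nu$ real and small. Exact controllability holds for $\alpha=\nu=0$ \cite{Li88} and persists under small bounded perturbations, so \ref{H1} holds. In the Dirichlet eigenbasis, with eigenvalues $\mu_n$, the operator $A$ splits into uniformly diagonalizable $2\times2$ blocks. Their eigenvalues satisfy $|\lambda|\sim\sqrt{\mu_n}$ and $\Re\lambda=\frac\alpha2\pm\frac{\nu}{2\sqrt{\mu_n}}+O(\mu_n^{-3/2})$.

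For $\alpha<0$, the regularized problems have an exponential turnpike. For $\alpha=0$, the estimate \eqref{main-est} holds with optimal power of $d(t)$, although $A$ has infinitely many unstable eigenvalues if $\nu\ne0$. For $\alpha>0$, however small, generic optimal states are unbounded with respect to $T$. The original problem has an exponential turnpike in all three cases.
\end{remark}

\begin{remark}
The factor $J_k^*$ in $\cE_{T,k}$ cannot be dropped from (iv) unless (b) holds. Indeed, for $z=0$ the optimal cost is $\la x_0,y_{T,k}(0)\ra$, and a bound on it that is uniform in $T$ implies (a).
\end{remark}

\subsection{Literature review}

The exponential turnpike property for bounded control operators goes back to Porretta and Zuazua \cite{PZ13}; see also \cite{GSS20,TZZ18}. For such operators, stabilizability is necessary \cite{GL24}. General admissible operators are treated in \cite{NT25}, where the convergence of \eqref{OCP} as $k\to\infty$ is proved at fixed $T$ and without a rate. Hern\'andez and Zuazua \cite{HeZ23} obtain turnpike estimates that are uniform in a parameter, for parabolic equations that are uniformly null controllable. Our family is in general not stabilizable for any finite $k$.

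Less is known without stabilizability. For weakly controllable hyperbolic systems, Han and Zuazua \cite{HZ22} prove slow decay in infinite horizon and an averaged turnpike property. Zuyev and Tr\'elat \cite{ZT26} prove a pointwise polynomial estimate, in a weakened norm, for oscillators with a scalar bounded input. They use Riesz bases, under gap and summability assumptions, and leave open the optimal exponent and the case of several inputs. Our class of control operators is different from theirs. Within it, we allow any generator and any input space, and we obtain necessary and sufficient conditions and the optimal exponent. The test against one high mode that proves Proposition \ref{pro-sharp} is similar to \cite[Proposition 2.2]{ZT26}.

That compact feedback cannot stabilize an infinite family of undamped oscillators exponentially is classical \cite{Gi80}. Condition (b) is a high-frequency form of the Gearhart--Pr\"uss condition \cite{Pr84}, studied in connection with the non-analytic growth bound in \cite{BBS03}. We have not found \ref{R} with $\kappa>0$ in the literature, nor an earlier study of \eqref{OCP} in the joint limit.

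\subsection{Main ideas of the proof}

Heuristically, $B_k$ acts on a mode of frequency $\omega\gg k$ with gain $k/\omega$, and so needs a time $\omega/k$ to correct it. The free dynamics must keep the mode bounded during that time. This explains the shape of $\Omega_\kappa$.

For finite $k$, we call \emph{extremal} a continuous weak solution $(x,y)$ of
$$
x'=Ax+B_ku,\qquad y'=-A^*y-C^*Cx,\qquad u=-B_k^*y,
$$
with no boundary conditions imposed. We represent it by $Z=(x,p)$, where $p=J_k^*y$. Then
\be\label{eq-p}
p'=-A^*p-J_k^*C^*Cx,\qquad u=-B^*p .
\ee
The main step is the following analogue of a maximum principle.

\begin{proposition}\label{pro-key}
Assume \ref{H1}, \ref{H2} and \ref{R}. There is $c>0$ such that, for every $k\in[2\beta,\infty)$, every interval $[t_0,t_1]$ and every extremal on it,
$$
\sup_{[t_0,t_1]}|Z|\le c\,\big(|x(t_0)|+|p(t_1)|\big).
$$
\end{proposition}

This is not a direct energy estimate, since the energy of an extremal with such data is in general unbounded. Nor can we decompose the state space, since $B$ and $C$ need not commute with $A$. We use instead a Littlewood--Paley decomposition \emph{in time}, which maps extremals to extremals. The piece of frequency $k\rho$ has $L^2$ norm of order $\rho^{1/2}$, and a trace inequality deduced from \ref{R} recovers the factor $\rho^{-1/2}$. The errors created at the endpoints are square summable and can be absorbed.

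To obtain \eqref{main-est}, we apply Proposition \ref{pro-key} to $Z'$. Conservation of the Hamiltonian controls the boundary data of $Z'$, in the manner of a Rellich identity. A Caccioppoli inequality then gives the decay.

\subsection{Organization of the paper}

Section \ref{sect-LQ} collects preliminary estimates. Theorems \ref{thm-cost} and \ref{thm-smooth} are proved in Sections \ref{sect-cost} and \ref{sect-smooth}, and Proposition \ref{pro-key} in Section \ref{sect-key}. Section \ref{sect-main} contains the proofs of Theorem \ref{thm-main} and Proposition \ref{pro-sharp}. The trace inequality is proved in Appendix \ref{sect-trace}.

\medskip
We write $\|\cdot\|_I$ for the norm of $L^2(I)$, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the $L^2$ and supremum norms on the whole time interval. Unless otherwise stated, the constant implied by $\les$ is independent of $k$, of the interval and of the data. We set $\Delta_hf=f(\cdot+h)-f$ and, for $x_0\in\cD(A)$,
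$$
m=|x_0|+|Ax_0|+|z| .
$$

\section{Linear quadratic problems with finite cost}\label{sect-LQ}

For $\mu\ge\beta$, we have $\|J_\mu\|\les1$ and $\|AJ_\mu\|\les\mu$. Admissibility gives (see \cite[Section 4.4]{TW09})
\be\label{adm}
\|R(\lambda)B\|\les(\Re\lambda)^{-1/2}\quad\text{for }\Re\lambda\ge\beta,\qquad\text{hence}\qquad\|B_k\|\les k^{1/2}.
\ee
Let $k\in[2\beta,\infty]$, and let $x'=Ax+B_ku+f$ and $y'=-A^*y-g$ on $[s,t]$. Then (see \cite[Section 2]{NT25})
\be\label{duality}
\la x(t),y(t)\ra-\la x(s),y(s)\ra=\int_s^t\big(\la u,B_k^*y\ra+\la f,y\ra-\la x,g\ra\big).
\ee
As $J_k$ commutes with the semigroup, the $B_k$ are uniformly admissible: for $t-s\le6$,
\be\label{local}
|x(t)|\les|x(s)|+\|u\|_{(s,t)}+\|f\|_{(s,t)},\qquad |y(s)|+\|B_k^*y\|_{(s,t)}\les|y(t)|+\|g\|_{(s,t)} .
\ee
Averaging the first inequality over $s\in(t-1,t)$ when $t\ge1$, we get, on any interval $[0,T]$,
\be\label{sup-x}
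\|x\|_\infty\les|x(0)|+\|x\|_2+\|u\|_2+\|f\|_2 .
\ee

Under the finite cost condition, the infinite-horizon optimal cost (with $z=0$) is a bounded quadratic form of the initial state \cite{FLT88}. The next lemma therefore applies to $k=\infty$. Its content is essentially known, but we need to track the constants. Exponential weights were used for this purpose in \cite{GSS20}.

\begin{lemma}\label{lem-LQ}
Let $k\in[2\beta,\infty]$. Suppose that the infinite-horizon optimal cost of $(A,B_k,C)$ from any $b\in\mH$ is at most $M_1|b|^2$. The following estimates hold, with $\gamma,\sigma>0$ and implied constants that depend on $k$ only through $M_1$.
\begin{enumerate}[label=\rm(\arabic*)]
\item The optimal pair starting from $b$ satisfies $|\hat x_b(t)|+\|\hat u_b\|_{(t,\infty)}\les e^{-\gamma t}|b|$.
\item If $q'=-A^*q-g$ on $[0,T]$, then
\be\label{estim}
\|q\|_\infty+\|q\|_2\les|q(T)|+\|g\|_2+\|B_k^*q\|_2 .
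\ee
Moreover, for $\Re\lambda\ge0$ and $\psi\in\cD(A^*)$,
\be\label{hautus}
|\psi|\les|(\bar\lambda-A^*)\psi|+|B_k^*\psi| .
\ee
\item If $\zeta'=A\zeta+B_k(r_1-B_k^*q)$ and $q'=-A^*q-C^*C\zeta-r_2$ on $[0,T]$, then
$$
|\zeta(t)|+|q(t)|+\|B_k^*q\|_{I_t}\les e^{-\sigma t}|\zeta(0)|+e^{-\sigma(T-t)}|q(T)|+\sup_s\big(\|r_1\|_{I_s}+\|r_2\|_{I_s}\big).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $V(t)=\int_t^\infty(|C\hat x_b|^2+|\hat u_b|^2)$. By optimality, \eqref{local} and \ref{H2}, for $t\ge1$,
$$
V(t)\le M_1|\hat x_b(t)|^2\qquad\text{and}\qquad|\hat x_b(t)|^2\les V(t-1)-V(t).
$$
So $V$, and then $\hat x_b$, decay exponentially.

(2) Apply \eqref{duality} to $\hat x_b(\cdot-t)$ and $q$, and take the supremum over $|b|\le1$. By (1),
$$
|q(t)|^2\les e^{-\gamma(T-t)}|q(T)|^2+\int_t^Te^{-\gamma(s-t)}\big(|g|^2+|B_k^*q|^2\big)\,ds .
$$
This implies \eqref{estim}. Taking $q(s)=e^{-\bar\lambda s}\psi$, $t=0$ and $T\to\infty$ gives \eqref{hautus}.

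(3) Let $\theta(s)=e^{-\sigma|s-t|}$, and set
$$
Y=\|\theta\zeta\|_2+\|\theta B_k^*q\|_2,\qquad D=\theta(0)|\zeta(0)|+\theta(T)|q(T)|+\|\theta r_1\|_2+\|\theta r_2\|_2 .
$$
For $\sigma$ small, \eqref{sup-x} and \eqref{estim} applied to $\theta\zeta$ and $\theta q$ give $\|\theta\zeta\|_\infty+\|\theta q\|_\infty+\|\theta q\|_2\les Y+D$. Then \eqref{duality} for $\theta\zeta$ and $\theta q$, together with \ref{H2}, gives $Y^2\les(D+\sigma Y)(Y+D)$. Decreasing $\sigma$, we get $Y\les D$, and (3) follows.
\end{proof}

\begin{lemma}\label{lem-stat}
For $k\in[2\beta,\infty]$, there is a unique triple $(\bar x_k,\bar u_k,\bar y_k)\in\mH\times\mU\times\cD(A^*)$ such that
$$
A\bar x_k+B_k\bar u_k=0,\qquad A^*\bar y_k+C^*(C\bar x_k-z)=0,\qquad\bar u_k=-B_k^*\bar y_k .
$$
It satisfies $|\bar x_k|+|J_k^{-1}\bar x_k|+|\bar u_k|+|\bar y_k|\les|z|$.
\end{lemma}

\begin{proof}
Apply \eqref{hautus} for $B_\infty$ and $\lambda=0$ to $J_k^*\psi$. As $\psi=J_k^*\psi-J_k^*A^*\psi/k$, we obtain $|\psi|\les|A^*\psi|+|B_k^*\psi|$. After elimination of $\bar x_k$ and $\bar u_k$, the system reads
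$$
\la(C^*C)^{-1}A^*\bar y_k,A^*\psi\ra+\la B_k^*\bar y_k,B_k^*\psi\ra=\la(C^*C)^{-1}C^*z,A^*\psi\ra\qquad\forall\psi\in\cD(A^*).
$$
The left-hand side is coercive on $\cD(A^*)$, uniformly in $k$, so the Lax--Milgram lemma applies. Finally, $J_k^{-1}\bar x_k=\bar x_k+B_k\bar u_k/k$ for finite $k$, and we use \eqref{adm}.
\end{proof}

By convexity, $(\bar x_k,\bar u_k)$ minimizes $|Cx-z|^2+|u|^2$ subject to $Ax+B_ku=0$. For finite $k$, the difference between the optimal and the stationary triples is an extremal.

\begin{lemma}\label{lem-weak}
Let $k<\infty$, $\Re\lambda\ge0$ and $|\lambda|\ge2k$. For $\psi\in\cD(A^*)$ and $\varphi=(\bar\lambda-A^*)\psi$, we have $|B_k^*\psi|\les k|\lambda|^{-1}(|\psi|+|\varphi|)$.
\end{lemma}

\begin{proof}
Using \eqref{adm} at the point $\max(\beta,\Re\lambda)+i\operatorname{Im}\lambda$, we get $|B^*\psi|\les|\psi|+|\varphi|$. It remains to apply $B^*$ to the identity
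\be\label{res-id}
(k-\bar\lambda)J_k^*\psi=k\psi-J_k^*\varphi .\qedhere
\ee
\end{proof}

\section{Proof of Theorem \ref{thm-cost}}\label{sect-cost}

\emph{{\rm(a)} implies {\rm(b)}.} By \eqref{hautus} for $B_k$ and Lemma \ref{lem-weak}, there is $\kappa$ such that $|\psi|\les|(\bar\lambda-A^*)\psi|$ on $\{\Re\lambda\ge0,\ |\lambda|\ge\kappa\}$. Boundary points of the spectrum of $A^*$ are approximate eigenvalues, so this set contains none of them. It is connected and meets the resolvent set, hence it lies in the resolvent set, and (b) follows.

\medskip
\emph{{\rm(b)} implies {\rm(c)}.} We follow the usual proof of the Gearhart--Pr\"uss theorem. We may assume $\kappa\ge\beta$. For $b\in\cD(A^2)$ and $\tau>0$,
$$
e^{\tau A}b=\frac1{2\pi i\tau}\int_{\Re\lambda=2\kappa}e^{\lambda\tau}R(\lambda)^2b\,d\lambda .
$$
Move the contour to the union of $\{i\omega:|\omega|\ge\kappa\}$ and the half-circle $\{|\lambda|=\kappa,\ \Re\lambda\ge0\}$. The half-circle contributes an operator $W\in\cL(\mH,\cD(A))$. By the resolvent identity and Plancherel's theorem on $\Re\lambda=\beta$, the functions $R(i\omega)b$ and $R(i\omega)^*b$ have $L^2$ norms $\les|b|$ on $\{|\omega|\ge\kappa\}$. Hence $\|e^{\tau A}-W\|\les1/\tau$. We fix $\tau$ such that $\|e^{\tau A}-W\|\le1/2$.

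Given $b_0\in\mH$, let $b_{n+1}=(e^{\tau A}-W)b_n$ and $b_n'=J_k^{-1}Wb_n$, so that $|b_n|+|b_n'|\les2^{-n}|b_0|$. Let $(\hat x_b,\hat u_b)$ denote the optimal pairs for $B_\infty$, extended by zero to negative times. Define
$$
x(t)=\sum_{n\ge0}\Big(1_{[n\tau,(n+1)\tau)}(t)\,e^{(t-n\tau)A}b_n+J_k\hat x_{b_n'}(t-(n+1)\tau)\Big),\qquad u(t)=\sum_{n\ge0}\hat u_{b_n'}(t-(n+1)\tau).
$$
The jumps at the times $(n+1)\tau$ cancel. So $x'=Ax+B_ku$ and $x(0)=b_0$, and the cost is $\les|b_0|^2$ uniformly in $k$. Lemma \ref{lem-LQ}(3) and Lemma \ref{lem-stat} now give (c).

\medskip
\emph{{\rm(c)} implies {\rm(a)}.} For $z=0$, the optimal cost $\la x_0,y_{T,k}(0)\ra$ is bounded in $T$. Any weak limit of $u_{T,k}$ as $T\to\infty$ has finite cost. \qed

\begin{remark}
The proof of \cite[Corollary 3.1]{NT25} uses that finite-time observability passes from $B^*$ to $B_k^*$. By Theorem \ref{thm-cost}, this fails for unbounded skew-adjoint $A$. Under \ref{H1} and \ref{H2}, the conclusion of that corollary is nevertheless true, by Lemma \ref{lem-stat}.
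\end{remark}

\section{Proof of Theorem \ref{thm-smooth}}\label{sect-smooth}

Write $(x,u,y)=(x_{T,k},u_{T,k},y_{T,k})$. For $t>T$, we set $u=0$ and $y=0$, and let $x$ evolve freely. In this section, Lemma \ref{lem-LQ} is used for $B_\infty$ only.

\medskip
\emph{Step 1: an a priori bound.} Let $\xi=x-\bar x_k$, $p=J_k^*(y-\bar y_k)$ and $E=\|\xi\|_2+\|u-\bar u_k\|_2$. By \eqref{duality},
$$
E^2\les|J_k^{-1}\xi(0)|\,|p(0)|+|\xi(T)|\,|\bar y_k| .
$$
By Lemma \ref{lem-stat}, \eqref{sup-x}, \eqref{eq-p} and \eqref{estim}, the right-hand side is $\les m(E+m)$. Thus $E\les m$ and
\be\label{apriori}
\|x\|_\infty+\sup_t\|u\|_{I_t}\les m .
\ee

\emph{Step 2: translations.} We claim that, for $0<h\le1$,
\be\label{transl}
\|u\|_{(0,h)}+\|\Delta_hu\|_2+\|\Delta_hx\|_2+\|\Delta_hx\|_\infty\les(h+1/k)^{1/2}m .
\ee
On $(T-h,T)\cap(0,T)$, the $L^2$ norms of $x$, $x(\cdot+h)$ and $u$ are $\les h^{1/2}m$, by \eqref{apriori}, \eqref{local} and $y(T)=0$.

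If $T>h$, set $b=J_k^{-1}(e^{hA}-\mathrm{id})x_0$, so that $|b|\les(h+1/k)m$. Consider the competitor $(\tilde x,\tilde u)$ equal to $(e^{tA}x_0,0)$ for $t\le h$, and to $(x+J_k\hat x_b,\,u+\hat u_b)(t-h)$ for $t>h$. By \eqref{apriori} and Lemma \ref{lem-LQ}(1), its cost exceeds the optimal one by $\les hm^2+m|b|$. Since the cost is quadratic, this excess equals $\|C(\tilde x-x)\|_2^2+\|\tilde u-u\|_2^2$. This bounds the first three terms of \eqref{transl}. The fourth follows from \eqref{sup-x}, because $|\Delta_hx(0)|\les hm+\|u\|_{(0,h)}$.

Let $M_hf(t)=h^{-1}\int_t^{t+h}f$. For $1/k\le h\le1$, \eqref{transl} gives $|M_{2h}u-M_hu|=\frac12|M_h\Delta_hu|\les m$. Also $|M_hu|\les m$ for $h\in[1/2,1]$. Summing over dyadic $h$, we get
\be\label{log}
\|M_{1/k}u\|_\infty\les m\log k .
\ee

\emph{Step 3: comparison with $k=\infty$.} Write $M=M_{1/k}$ and $\Delta=\Delta_{1/k}$, so that $(Mf)'=k\Delta f$. The function $w=J_k^{-1}x$ solves $w'=Aw+Bu$ with $w(0)=x_0-Ax_0/k$. Let $g=1_{(0,T)}C^*(Cx-z)$. Averaging the equations of $x$ and $y$ gives
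\be\label{aver}
Mw-Mx=-\Delta x+k^{-1}B_kMu,\qquad My=J_k^*\big(My+\Delta y+k^{-1}Mg\big).
\ee
The second identity yields $Mu=-B^*My+r_1$, where $r_1=-\Delta u+k^{-1}B_k^*Mg$. Hence $\zeta=Mw-x_{T,\infty}$ and $q=My-y_{T,\infty}$ solve the system of Lemma \ref{lem-LQ}(3) for $B_\infty$, with $q(T)=0$ and
$$
r_2=Mg-C^*(CMw-z).
$$
The function $r_2-C^*C(Mx-Mw)$ is supported in $[T-1/k,T]$ and is $\les m$ there. So \eqref{adm}, \eqref{apriori}, \eqref{transl} and \eqref{aver} give
$$
|\zeta(0)|+\sup_s\big(\|r_1\|_{I_s}+\|r_2\|_{I_s}\big)\les k^{-1/2}m .
$$
Therefore $|\zeta(t)|+\|Mu-u_{T,\infty}\|_{I_t}\les k^{-1/2}m$. Now write
$$
x-x_{T,\infty}=(x-Mx)+(Mx-Mw)+\zeta,\qquad u-u_{T,\infty}=(u-Mu)+(Mu-u_{T,\infty}).
$$
The $L^2$ bounds follow from \eqref{transl} and \eqref{aver}. For the pointwise bound, we use \eqref{log} in addition. \qed

\begin{remark}\label{rem-transport}
Consider $\partial_tx+\partial_sx=0$ on $(0,1)$, with $x(t,0)=u(t)$, $C=\mathrm{id}$, $z=1$, $x_0=0$ and $T=1$. Here $u_{1,\infty}(t)=(1-t)/(2-t)$, and $R(k)B=e^{-ks}$ has norm $\sim(2k)^{-1/2}$. Thus
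$$
\int_0^1(J_k-\mathrm{id})x_{1,\infty}\,dt=R(k)x_{1,\infty}(1)-R(k)B\int_0^1u_{1,\infty}\,dt
$$
has norm of exact order $k^{-1/2}$. Since $\|x_{1,k}-J_kx_{1,\infty}\|_2\les\|u_{1,k}-u_{1,\infty}\|_2$, the order of the $L^2$ terms in Theorem \ref{thm-smooth} cannot be improved.
\end{remark}

\section{Proof of Proposition \ref{pro-key}}\label{sect-key}

In this section, \ref{R} holds and $Z=(x,p)$ is an extremal on $[0,T]$.

\subsection{Three lemmas}

Condition \ref{R} enters only through the following trace inequality, proved in Appendix \ref{sect-trace}. For a bounded semigroup, it is immediate from Duhamel's formula, even without the last term.

\begin{lemma}\label{lem-trace}
Let $w'=Aw+g$ on $[0,T]$. For every $\rho\ge1$,
$$
\|w\|_\infty\les|w(0)|+\rho^{1/2}\|g\|_2+\rho^{-1/2}\|w\|_2+\rho^{1/2}\|R(\beta)w\|_2 .
$$
The same holds with $A^*$ and $R(\beta)^*$ in place of $A$ and $R(\beta)$.
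\end{lemma}

\begin{lemma}\label{lem-short}
If $T\le6$, then $\|Z\|_\infty+\|u\|_2\les|x(0)|+|p(T)|$.
\end{lemma}

\begin{proof}
Apply \eqref{duality} to $x-e^{tA}x(0)$ and $y-e^{(T-t)A^*}y(T)$. The boundary terms vanish, and
$$
\|u\|_2^2+\|Cx\|_2^2=\int_0^T\big(\la Ce^{tA}x(0),Cx\ra-\la u,B^*e^{(T-t)A^*}p(T)\ra\big)\,dt .
$$
We conclude with \eqref{local} and \eqref{eq-p}.
\end{proof}

For $\rho\ge1$ and $\mu=k\rho$, introduce the high-pass operator
$$
Q_\mu=(k-A)R(\mu)=\mathrm{id}-(1-1/\rho)J_\mu .
$$
It satisfies $\|Q_\mu\|\les1$, $Q_\mu J_k=J_\mu/\rho$ and $\|R(\beta)Q_\mu\|\les1/\rho$.

\begin{lemma}\label{lem-band}
Let $x(0)\in\cD(A)$, and set $D_\mu=|x(0)|+|p(T)|+\mu^{-1}\big(|Ax(0)|+|A^*p(T)|\big)$. Then
$$
\|Q_\mu x\|_\infty+\|Q_\mu^*p\|_\infty\les D_\mu,\qquad\|Z\|_\infty\les\rho^{1/2}D_\mu .
$$
\end{lemma}

\begin{proof}
Let $E=\|x\|_2+\|p\|_2+\|u\|_2$. Let $w_1'=(A-\beta)w_1+Bu$ with $w_1(0)=0$. As $A-\beta$ is exponentially stable and $B$ is admissible, $\|w_1\|_\infty+\|w_1\|_2\les\|u\|_2$. The function $w=Q_\mu(x-J_kw_1)$ solves $w'=Aw+\beta J_\mu w_1/\rho$. Likewise, $w(t)=Q_\mu^*p(T-t)$ solves $w'=A^*w+J_\mu^*C^*Cx(T-t)/\rho$. Lemma \ref{lem-trace}, applied to both functions, gives
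\be\label{band1}
\|Q_\mu x\|_\infty+\|Q_\mu^*p\|_\infty\les|x(0)|+|p(T)|+\rho^{-1/2}E .
\ee
Since $y=k^{-1}(k-A^*)p$, the identity \eqref{duality} reads
$$
\|u\|_2^2+\|Cx\|_2^2=k^{-1}\la(\mu-A)x(0),Q_\mu^*p(0)\ra-k^{-1}\la Q_\mu x(T),(\mu-A^*)p(T)\ra .
$$
We bound $\|p\|_2$ by \eqref{estim} for $B_\infty$. With \eqref{band1}, this gives $E^2\les\rho D_\mu(D_\mu+\rho^{-1/2}E)$, so $E\les\rho^{1/2}D_\mu$. The first estimate now follows from \eqref{band1}. The second follows from \eqref{band1} with $\rho=1$, as $Q_k=\mathrm{id}$.
\end{proof}

\subsection{Proof of Proposition \ref{pro-key}}

By Lemma \ref{lem-short}, we may assume that $[t_0,t_1]=[0,T]$ with $T>6$. Set
$$
N=\|Z\|_\infty,\qquad D=|x(0)|+|p(T)| .
$$
By Lemma \ref{lem-short}, $\|u\|_I\les N$ on every interval $I$ of length at most $2$.

Let $L\ge1$, to be chosen at the end; the implied constants do not depend on $L$. For $j\ge0$, set $\rho_j=2^jL^2$ and $\mu_j=k\rho_j$. For $\psi\in C_c^\infty((0,1);\mathbb R)$, define
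$$
Z_j^\psi(t)=\int_0^1\psi(s)\,Z(t+s/\mu_j)\,ds,\qquad0\le t\le T-1/\mu_j .
$$
This is an extremal, with components $x_j^\psi$, $p_j^\psi$ and control $u_j^\psi$. It satisfies $(Z_j^\psi)'=-\mu_jZ_j^{\psi'}$. Only finitely many functions $\psi$ will be used.

On $[0,2]$, write $x(t)=e^{tA}x(0)+f(t)$, where $f(t)=J_k\int_0^te^{(t-s)A}Bu(s)\,ds$. Using $\|AJ_k\|\les k$, the equation $f'=Af+B_ku$ and \eqref{adm}, we get
\be\label{f}
f(0)=0,\qquad|Af|\les kN,\qquad|\Delta_hf|\les(kh)^{1/2}N\quad\text{for }0<h\le1/k .
\ee
By \eqref{eq-p}, the function $p(T-t)-e^{tA^*}p(T)$ satisfies the same bounds, with $A^*$ in place of $A$. Hence each estimate below on an initial value of $x_j^\psi$ has a mirror image for the terminal value of $p_j^\psi$, obtained by replacing $\psi(s)$ by $\psi(1-s)$. We shall also use the identity
\be\label{ibp}
A\int_0^1\psi(s)e^{sA/\mu}b\,ds=-\mu\int_0^1\psi'(s)e^{sA/\mu}b\,ds .
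\ee

\emph{Step 1: low frequencies.} Fix $\phi\in C_c^\infty((0,1);\mathbb R)$ with $\int\phi=1$ and $\int s\phi=\int s^2\phi=0$. By \eqref{f} and \eqref{ibp},
$$
|x_0^\phi(0)|\les D+N/L,\qquad|Ax_0^\phi(0)|\les kL^2D+kN .
$$
Apply Lemma \ref{lem-band} to $Z_0^\phi$, at the intermediate scale $\rho=L$. Then $D_\mu\les LD+N/L$, and so
\be\label{low}
\|Z_0^\phi\|_\infty\les L^{3/2}D+L^{-1/2}N .
\ee

\emph{Step 2: high frequencies, with the factor $Q_\mu$.} Suppose $\int\psi=0$. Set
$$
\alpha_j(\psi)=\Big|e^A\int_0^1\psi(s)e^{sA/\mu_j}x(0)\,ds\Big|,\qquad F(t)=1_{[0,2]}(t)\,e^{tA}x(0).
$$
Since $|e^Ab|\les|e^{tA}b|$ for $t\in[0,1]$, the number $\alpha_j(\psi)$ is bounded, up to a constant, by the $L^2(\mathbb R)$ norm of $t\mapsto\int\psi(s)F(t+s/\mu_j)\,ds$. As $\int\psi=0$, the sum $\sum_j|\hat\psi(\omega/\mu_j)|^2$ is bounded uniformly in $\omega$ and $\mu_0$. By Plancherel's theorem, $\sum_j\alpha_j(\psi)^2\les D^2$, and the same holds for $\psi'$.

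Using $\int\psi=0$ again, \eqref{f} and \eqref{ibp} give
$$
|x_j^\psi(1)|+\mu_j^{-1}|Ax_j^\psi(1)|\les\alpha_j(\psi)+\alpha_j(\psi')+\rho_j^{-1/2}N .
$$
We apply Lemma \ref{lem-band} to $Z_j^\psi$ on $[1,T-1-1/\mu_j]$, with $\mu=\mu_j$. Writing $K=[1,T-2]$, we obtain
\be\label{high1}
\sum_j\sup_K\big(|Q_{\mu_j}x_j^\psi|+|Q_{\mu_j}^*p_j^\psi|\big)^2\les D^2+N^2/L^2 .
\ee

\emph{Step 3: removing $Q_\mu$.} Suppose $\int\psi=\int s\psi=0$, and let $\chi(s)=-\int_0^s\psi$. Then $\int\chi=0$ and $Z_j^\psi=\mu_j^{-1}(Z_j^\chi)'$. Dropping the index $j$, and using $\mu^{-1}AJ_\mu=-Q_\mu+J_\mu/\rho$, we have
$$
x^\psi=Q_\mu x^\psi+(1-1/\rho)J_\mu x^\psi,\qquad J_\mu x^\psi=-Q_\mu x^\chi+\rho^{-1}J_\mu x^\chi+\mu^{-1}J_\mu B_ku^\chi .
$$
By the Cauchy--Schwarz inequality, $|u^\chi|\les\mu^{1/2}N$. With \eqref{adm}, this yields
$$
|x^\psi|\les|Q_\mu x^\psi|+|Q_\mu x^\chi|+\rho^{-1/2}N .
$$
By \eqref{eq-p}, the same holds for $p$ and $Q_\mu^*$. So \eqref{high1}, for $\psi$ and for $\chi$, gives
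\be\label{high2}
\sum_j\sup_K|Z_j^\psi|^2\les D^2+N^2/L^2 .
\ee

\emph{Step 4: summation.} Take $\psi(s)=2\phi(2s)-\phi(s)$. Then $Z_j^\psi=Z_{j+1}^\phi-Z_j^\phi$, so $Z=Z_0^\phi+\sum_jZ_j^\psi$ uniformly on $K$. The moments of $\psi$ of orders $0$, $1$ and $2$ vanish, so \eqref{high2} applies to $\psi$, $\psi'$ and $\chi$. Hence the numbers
$$
b_j=\sup_K\big(|Z_j^\psi|+|Z_j^{\psi'}|+|Z_j^\chi|\big)
$$
satisfy $\sum_jb_j^2\les D^2+N^2/L^2$. Let $I\subset K$ have length $1$, and let $j\le l$. Writing $Z_l^\psi=\mu_l^{-1}(Z_l^\chi)'$ and integrating by parts, we get
$$
\Big|\int_I\la Z_j^\psi,Z_l^\psi\ra\Big|\le3\cdot2^{j-l}b_jb_l .
$$
Thus $\|\sum_jZ_j^\psi\|_I^2\les\sum_jb_j^2$. Together with \eqref{low}, this gives $\|Z\|_I\les L^{3/2}D+L^{-1/2}N$.

Every unit subinterval of $K$ therefore contains a point at which $|Z|$ obeys this bound. Each $t\in[0,T]$ lies in an interval of length at most $6$ whose left endpoint is $0$ or such a point, and whose right endpoint is $T$ or such a point. By Lemma \ref{lem-short},
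$$
N\les L^{3/2}D+L^{-1/2}N .
$$
Since $N$ is finite, choosing $L$ large gives $N\les D$. \qed

\section{Proof of Theorem \ref{thm-main} and Proposition \ref{pro-sharp}}\label{sect-main}

\subsection{Sufficiency of \ref{R}}

Assume \ref{R}. Write $(x,u,y)$ for the optimal triple, and set
$$
\xi=x-\bar x_k,\qquad v=u-\bar u_k,\qquad\eta=y-\bar y_k,\qquad p=J_k^*\eta,\qquad Z=(\xi,p).
$$
By Proposition \ref{pro-key}, Lemma \ref{lem-short} and Lemma \ref{lem-stat},
\be\label{bounded}
\cE_{T,k}(t)\les|x_0|+|z|\qquad\forall x_0,z\in\mH .
\ee
This also holds for $k=\infty$, by Lemma \ref{lem-LQ}(3). The optimal triple is linear in $(x_0,z)$, and $\cD(A)$ is dense. Hence (iii) follows from \eqref{bounded} and Theorem \ref{thm-smooth}, and (iv) follows from \eqref{bounded} and \eqref{main-est}. It remains to prove \eqref{main-est}. Let $x_0\in\cD(A)$.

\medskip
\emph{Step 1: the bound $\|Z'\|_\infty\les k^{1/2}m$.} We have $\xi(0)\in\cD(A)$ and $\eta(T)\in\cD(A^*)$. So, for fixed $k$, the boundary data of the extremal $\Delta_hZ$ on $[0,T-h]$ are $O(h)$. By Proposition \ref{pro-key}, $\xi$ is Lipschitz. By the standard regularity result for inhomogeneous Cauchy problems \cite[Section VI.7]{EN00}, first $\eta$ and then $\xi$ are classical solutions. Their derivatives form an extremal.

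Let $N'=\|Z'\|_\infty$. Proposition \ref{pro-key}, \eqref{OS} and \eqref{adm} give
\be\label{Nprime}
N'\les|x'(0)|+|y'(T)|\les m+k^{1/2}|u(0)| .
\ee
Moreover, by \eqref{eq-p},
\be\label{eta}
\eta=p-k^{-1}A^*p=p+k^{-1}\big(p'+J_k^*C^*C\xi\big),
\ee
so that $|y(0)|\les m+N'/k$. By \eqref{OS}, the Hamiltonian $2\Re\la Ax,y\ra-|u|^2+|Cx-z|^2$ has derivative $2\Re(\la x',y'\ra-\la x',y'\ra)=0$. It is nonnegative at $T$, hence also at $0$. Thus
$$
|u(0)|^2\le2|Ax_0|\,|y(0)|+|Cx_0-z|^2\les m^2+mN'/k .
$$
Inserting this in \eqref{Nprime}, we get $N'\les k^{1/2}m+(mN')^{1/2}$. Therefore $N'\les k^{1/2}m$.

\medskip
\emph{Step 2: decay.} Let $\theta$ be a real Lipschitz function vanishing at $0$ and $T$. By \eqref{duality},
$$
\|\theta v\|_2^2+\|\theta C\xi\|_2^2=2\int_0^T\theta\theta'\la\xi,\eta\ra\,dt ,
$$
so $\|\theta v\|_2+\|\theta\xi\|_2\les\|\theta'\eta\|_2$. By \eqref{estim} for $B_\infty$, $\|\theta p\|_2\les\|\theta v\|_2+\|\theta\xi\|_2+\|\theta'p\|_2$. By \eqref{eta} and Step 1, $|\eta|\les|Z|+k^{-1/2}m$. Altogether,
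$$
\|\theta Z\|_2\les\|\theta'Z\|_2+k^{-1/2}m\,\|\theta'\|_2 .
$$
Fix $t$ with $d=d(t)\ge1$, and set $F(r)=\|Z\|_{(t-r,t+r)}$. Piecewise linear cutoffs give a constant $c_1$ such that
$$
F(r)\le\frac{c_1}{\ell}\Big(F(r+\ell)+k^{-1/2}m\,d^{1/2}\Big)\qquad\text{whenever }r+\ell\le d .
$$
We have $F(d)\les md^{1/2}$. Iterating $\lfloor d/(4c_1)\rfloor$ times with $\ell=2c_1$, we get $F(d/2)\les(e^{-\gamma d}+k^{-1/2})md^{1/2}$ for some $\gamma>0$. One more step, with $\ell=d/4$, gives
$$
F(d/4)\les(e^{-\gamma d}+k^{-1/2})\,m\,d^{-1/2}.
$$
Now apply Proposition \ref{pro-key} on $[t-s,t+s]$, and average over $s\in(0,d/4)$. This yields
$$
|Z(t)|\les d^{-1/2}F(d/4)\les(e^{-\gamma d}+k^{-1/2})\,m/d .
$$
For $d(t)\le1$ we use \eqref{bounded}. Finally, $\|v\|_{I_t}\les\sup_{I_t}|Z|$ by Lemma \ref{lem-short}. This proves \eqref{main-est}.

\subsection{Necessity of \ref{R}}

Clearly (iv) implies (ii). Suppose that (ii) fails, and let $z=0$. For all integers $k\ge2\beta$ and $n\ge1$, the closed set $\{x_0:\sup_{T,t}|x_{T,k}(t)|\le n\}$ has empty interior, by linearity. Baire's theorem gives the last assertion of Theorem \ref{thm-main}. As $x_{T,\infty}$ is bounded uniformly in $T$, (iii) fails as well.

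It remains to show that (ii) implies \ref{R}. Here $k$ is fixed, the constants may depend on it, and $z=0$. By the uniform boundedness principle, $x_{T,k}(t)=X_T(t)x_0$ with $\|X_T(t)\|\le M_2$ for all $T$ and $t$. Let $V(T)$ be the optimal cost. Extending the optimal control by zero, we see that $V(T+1)-V(T)\les|x_{T,k}(T)|^2\les|x_0|^2$. Hence $\|u_{T,k}\|_2^2\les(1+T)|x_0|^2$.

For $a>\beta$, the bound in \ref{R} follows from Plancherel's theorem. Let $\lambda=a+i\omega$ with $0<a\le\beta$, and take $T=a^{-1}\log(4M_2)$. Define
$$
\hat X(\lambda)=\int_0^Te^{-\lambda t}X_T(t)\,dt,\qquad\hat U(\lambda)x_0=\int_0^Te^{-\lambda t}u_{T,k}(t)\,dt .
$$
Then $\|\hat X\|+\|\hat U\|\les1/a$ and, by Plancherel's theorem,
\be\label{planch}
\int_{\mathbb R}\big(|\hat X(\lambda)b|^2+|\hat X(\lambda)^*b|^2+|\hat U(\lambda)b|^2\big)\,d\omega\les|b|^2/a .
\ee
The state equation gives
\be\label{bezout}
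(\lambda-A)\hat X=\mathrm{id}-e^{-\lambda T}X_T(T)+B_k\hat U,\qquad\|e^{-\lambda T}X_T(T)\|\le1/4 .
\ee

Let $\lambda\in\Omega_\kappa$ with $\kappa\ge2k\beta$, so that $|\lambda|\ge2k$. Let $\psi\in\cD(A^*)$ and $\varphi=(\bar\lambda-A^*)\psi$. The adjoint of \eqref{bezout} and Lemma \ref{lem-weak} give
$$
|\psi|\les|\hat X^*\varphi|+\frac{|\psi|+|\varphi|}{a|\lambda|}.
$$
As $a|\lambda|>\kappa$, for $\kappa$ large we obtain
\be\label{adj}
|\psi|\les|\hat X^*\varphi|+\frac{|\varphi|}{a|\lambda|}\les\frac{|\varphi|}a .
\ee
The set $\Omega_\kappa$ is connected. As in Section \ref{sect-cost}, it therefore lies in the resolvent set, and $\|R(\lambda)\|\les1/a$ for $a\le\beta$.

Let $S=\{\omega:a+i\omega\in\Omega_\kappa\}$. Since $\int_S|\lambda|^{-2}d\omega\le4a/\kappa$, the first inequality in \eqref{adj} and \eqref{planch} give $\int_S|R(\lambda)^*\varphi|^2d\omega\les|\varphi|^2/a$.

Next, Lemma \ref{lem-weak} gives $\|R(\lambda)B_k\|\les|\lambda|^{-1}(1+1/a)\les1$. Set $n(a)=\sup_{|b|\le1}\|R(a+i\,\cdot)b\|_{L^2(S)}$. This is finite, by comparison with the line $\Re\lambda=\beta$ through the resolvent identity. By \eqref{bezout},
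$$
R(\lambda)b=\hat Xb-R(\lambda)B_k\hat Ub+e^{-\lambda T}R(\lambda)X_T(T)b .
$$
The vector $X_T(T)b$ does not depend on $\omega$. So \eqref{planch} gives $n(a)\le ca^{-1/2}+n(a)/4$, and \ref{R} follows. \qed

\subsection{Proof of Proposition \ref{pro-sharp}}

The constants may depend on $k$. Moving horizontally to the right from points of the spectrum, we find boundary points $\lambda$ of the spectrum with $\Re\lambda\ge0$ and $\mu=|\lambda|$ arbitrarily large. For such a point, choose a unit vector $\psi\in\cD(A^*)$ such that $\varphi=(\bar\lambda-A^*)\psi$ satisfies $|\varphi|\le1/\mu$.

Take $x_0=J_\mu\psi$. Then $|x_0|\les1$ and $|Ax_0|\les\mu$. By \eqref{res-id} with $\mu$ in place of $k$, we have $|\la x_0,\psi\ra|\ge1/3$ for large $\mu$. The optimal pair satisfies
$$
\frac d{dt}\la x,\psi\ra=\lambda\la x,\psi\ra-\la x,\varphi\ra+\la u,B_k^*\psi\ra .
$$
By \eqref{bounded} and Lemma \ref{lem-weak}, $|e^{-\lambda t}\la x(t),\psi\ra-\la x_0,\psi\ra|\les(1+t)/\mu$. So for a small fixed $\varepsilon>0$ and large $\mu$, we have $|x(\varepsilon\mu)|\ge1/4$ whenever $T\ge\varepsilon\mu$. Dividing by $|x_0|+|Ax_0|\les\mu$ gives the result. \qed

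\appendix

\section{Proof of Lemma \ref{lem-trace}}\label{sect-trace}

Condition \ref{R} is symmetric in $A$ and $A^*$, so we consider $A$ only. We may assume $\kappa\ge1$. It suffices to prove that, for every $\tau>0$,
\be\label{T0}
|w(\tau)|\les|w(0)|+\tau^{1/2}\big(\|g\|_{(0,\tau)}+\|R(\beta)w\|_{(0,\tau)}\big).
\ee
Indeed, this gives the lemma at times $\tau\le\rho$. For $\tau>\rho$, we apply \eqref{T0} on $[s,\tau]$ and average over $s\in(\tau-\rho,\tau)$. The proof of \eqref{T0} adapts the contour argument of \cite{Go99,SF00} to a curve lying in $\Omega_\kappa$.

\medskip
\emph{Step 1: the resolvent along a curve.} For $\lambda\in\Omega_{4\kappa}$, apply the mean value inequality for $|R(\cdot)b|^2$ on the disc of Remark \ref{rem-normal}. With \ref{R}, this gives
\be\label{kreiss}
\|R(\lambda)\|\les1/\Re\lambda\qquad\text{on }\Omega_{4\kappa}.
\ee
Let $\tau\ge1$, and set
$$
a(\omega)=\frac{10\kappa}{\sqrt{1+\omega^2}},\qquad\nu(\omega)=\frac1\tau+i\omega,\qquad\lambda(\omega)=\nu(\omega)+a(\omega).
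$$
The curve $\lambda$ and the region to its right lie in $\Omega_{4\kappa}$. Where $2^{-j-1}<\Re\lambda(\omega)\le2^{-j}$, the resolvent identity and \eqref{kreiss} give $|R(\lambda(\omega))b|\les|R(2^{-j}+i\omega)b|$, and likewise for the adjoint. Only integers $j$ with $2^j<\tau$ occur. Summing the bounds given by \ref{R}, we get
\be\label{curve}
\int_{\mathbb R}\big(|R(\lambda(\omega))b|^2+|R(\lambda(\omega))^*b|^2\big)\,d\omega\les\tau|b|^2 .
\ee

\emph{Step 2: a representation of $w(\tau)$.} By density, we may assume that $w\in C^1([0,\tau];\cD(A))$. Let $W(\omega)=\int_0^\tau e^{\nu(\tau-t)}w(t)\,dt$, and define $G$ from $g$ in the same way. Then
\be\label{W}
(\nu-A)W=G+e^{\nu\tau}w(0)-w(\tau),
\ee
that is, $W=R(\lambda)\big(G+aW+e^{\nu\tau}w(0)-w(\tau)\big)$. We integrate this against $d\lambda=(i+a')\,d\omega$ over $|\omega|\le n$, and let $n\to\infty$.

By Fourier inversion at a jump, $\int_{-n}^nW\,d\omega\to\pi w(\tau)$. Also $\int R(\lambda)w(\tau)\,d\lambda\to i\pi w(\tau)$. To see this, deform the path to the arc of the circle $|\lambda|=|\lambda(n)|$ on its right, write $R(\lambda)w(\tau)=\lambda^{-1}(w(\tau)+R(\lambda)Aw(\tau))$, and use \eqref{kreiss} and dominated convergence. Hence
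$$
2\pi i\,w(\tau)=-\int a'W\,d\omega+\int R(\lambda)(G+aW)\,d\lambda+\lim_{n\to\infty}\int_{|\omega|\le n}e^{1+i\omega\tau}R(\lambda)w(0)\,d\lambda .
$$

Pair this identity with a unit vector $b$. Since $a'/a\in L^2(\mathbb R)$, \eqref{curve} bounds the first two terms by $\tau^{1/2}(\|G\|_{\mathbb R}+\|aW\|_{\mathbb R})$, up to a constant. In the third term we integrate by parts in $\omega$. The boundary terms tend to zero because $w(0)\in\cD(A)$. As $\lambda'$ is bounded and $\lambda''\in L^2(\mathbb R)$, \eqref{curve} shows that this term is
$$
\les\frac1\tau\int_{\mathbb R}|R(\lambda)w(0)|\,\big(|R(\lambda)^*b|+|\lambda''|\big)\,d\omega\les|w(0)| .
$$

\emph{Step 3: conclusion.} By \eqref{W}, $W=(\beta-\nu)R(\beta)W+R(\beta)\big(G+e^{\nu\tau}w(0)-w(\tau)\big)$. The function $a$ is in $L^2(\mathbb R)$ and $a(\beta-\nu)$ is bounded. Plancherel's theorem and Step 2 therefore give
$$
|w(\tau)|\les|w(0)|+\tau^{1/2}\big(\|g\|_{(0,\tau)}+\|R(\beta)w\|_{(0,\tau)}+|R(\beta)w(0)|+|R(\beta)w(\tau)|\big).
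$$
For $\tau\ge2$, we apply this inequality on $[1,\tau]$ instead of $[0,\tau]$. By \eqref{local}, $|w(1)|\les|w(0)|+\|g\|_{(0,1)}$ and
$$
|R(\beta)w(t)|\les\|R(\beta)w\|_{(t-1,t)}+\|g\|_{(t-1,t)}\qquad\text{for }t\in\{1,\tau\}.
$$
This proves \eqref{T0} for $\tau\ge2$. For $\tau\le2$, it follows from Duhamel's formula. \qed

\end{document}
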